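\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bT}{\bm T}
\newcommand{\bX}{\bm X}
\newcommand{\bt}{{\bm t}}
\newcommand{\bx}{\bm x}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pc}{p^{\mathrm{c}}}
\newcommand{\por}{p^{\mathrm{or}}}
\newcommand{\Pt}{\hat P_{\bt}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\inp}{\stackrel{p}{\to}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Thresholds for the Exactness of the\\ Conditional Partial Conjunction Test}
\author{Claude}
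\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Partial Conjunction Hypothesis (PCH) states that fewer than $r$ of $m$ effects are nonzero. Liang, Zhang and Janson proposed the conditional PCH (cPCH) test and proved that its unadjusted version agrees with an exact oracle test in the limit where $m$ and $r$ are fixed and $r-1$ effects diverge. In this paper, we replace this limit theorem by finite-sample bounds that hold for all $m$ and $r$, all levels, and all combining functions without atoms. For fixed $m$, we find the exact rate at which the Type I error converges, with its constant and sign. For growing $m$, we find the sharp signal strength needed for exactness. When $r=m$ it is $\{(1+\sqrt5)\log m\}^{1/2}$, strictly more than is needed to separate the signals from the nulls, and in between the test almost never rejects. With Fisher's combining function, the test is asymptotically exact on the whole null space when $r\log m=o(\sqrt m)$, and this order cannot be improved. Finally, the worst-case Type I error of the unadjusted test over all $m$ and $r$ is one, contrary to an expectation stated in the original paper.
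\end{abstract}

\section{Introduction}

\subsection{Motivation}
To claim that a finding replicates, an analyst must show that it is present in several studies. Partial Conjunction Hypothesis (PCH) tests do this, but the standard ones are very conservative when signals are weak. The conditional PCH (cPCH) test of \citet{LZJ} removes most of this conservativeness by conditioning on the largest test statistics and using them to estimate the unknown effects. Since the estimates are treated as the truth, it is important to know when the resulting p-value can be trusted. The available answers are a limit theorem for infinitely strong signals and computations for at most five studies.

\subsection{Problem Statement}
We observe $\bT\sim\cN(\btheta,I_m)$ and test $\btheta\in\Theta_0^{r/m}=\{\btheta:\|\btheta\|_0<r\}$, where $2\le r\le m$. Throughout,
\[
s=r-1,\qquad k=m-r+1 .
\]
Order the statistics so that $|T_{(1)}|\le\dots\le|T_{(m)}|$. We call $\bX=(T_{(1)},\dots,T_{(k)})$ the \emph{bottom} and $\bt=(T_{(k+1)},\dots,T_{(m)})$ the \emph{top}. Large values of a combining function $f(\bX)$ count against the null.

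\begin{definition}[cPCH and oracle p-values]
Let $\Pt$ be the conditional law of the bottom, given that the top equals $\bt$, when the mean vector is $(0,\dots,0,\bt)$. Given the observed value $f_{\mathrm{obs}}$ of $f(\bX)$, the unadjusted cPCH p-value and the PCH Oracle p-value are
\[
\pc=\Pt(f\ge f_{\mathrm{obs}}),\qquad \por=\PP_\btheta(f(\bX)\ge f_{\mathrm{obs}}).
\]
\end{definition}

Rejecting when these p-values are at most $\alpha$ gives, almost surely, the two tests that \citet{LZJ} define through quantiles. Their adjusted test rejects when $\pc\le a(\alpha)$, for a numerically calibrated $a(\alpha)\le\alpha$. We study
\[
\Delta(\btheta)=\sup_{0<\alpha<1}\PP_\btheta\big(\mathbf 1\{\pc\le\alpha\}\ne\mathbf 1\{\por\le\alpha\}\big).
\]
When $f(\bX)$ has no atoms, $\por$ is uniform, so $|\PP_\btheta(\pc\le\alpha)-\alpha|\le\Delta(\btheta)$ for every $\alpha$.

\subsection{Existing Work}
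The closest result is Theorem~1 of \citet{LZJ}. It fixes $m$, $r$, $\alpha$ and a smooth symmetric $f$, and takes a \emph{least favorable null} (LFN) sequence, along which $s$ entries of $\btheta$ diverge. It concludes that the two tests agree with probability tending to one, and gives no rate. From computations with small $m$, those authors also expect the Type I error inflation of the unadjusted test to stay small for larger $m$. We know of no later theory for this test.

Other work concerns different procedures. The standard PCH tests are due to \citet{BH}, and \citet{WO} study their admissibility. For $r=m=2$ and integer $1/\alpha$, exactly similar tests are given by \citet{MC} and \citet{HGG}. Methods such as those of \citet{adafilter} and \citet{LL} need many PCH's to be tested at once.

Our proofs are about ratios of permanents. They use the theorem of \citet{HL} on matching polynomials and the Gaussian representation of permanents \citep[Section~3.1.4]{Barvinok}. The link between large permanents and matrix scaling \citep{Sinkhorn} is known; see \citet{McCullagh} and \citet{HLP}. One step in Lemma~\ref{lem:equal} is a weighted form of an upper bound of \citet{HNW} and a lower bound of \citet{MN}. Our problem also requires control of the ratios far in the tails of the sample, for arbitrary unequal means.

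\subsection{Our Contributions}
Theorem~\ref{thm:main} gives two finite-sample bounds on $\Delta(\btheta)$. For the cPCH test, either one implies the theorem of \citet{LZJ}, with no smoothness or symmetry condition on $f$. The second has constants free of $m$ and $r$ and applies above an explicit signal threshold. Theorem~\ref{thm:sharp} shows that the rate in the first bound and the threshold in the second are sharp. Proposition~\ref{prop:general} treats other plug-in estimators. Theorem~\ref{thm:fisher} removes the LFN assumption for Fisher's combining function when $r$ is small relative to $m$, and shows how the test fails when $r$ is large.

\subsection{Notation}
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bPhi=1-\Phi$. We often use $2\bPhi(x)\le e^{-x^2/2}$ for $x\ge0$. We set
\[
\ell_s=\sqrt{2\log s},\qquad \ell_k=\sqrt{2\log k},\qquad \rho=\frac{\sqrt5-1}{2},\qquad \kappa=\rho^2=1-\rho ,
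\]
so that $1/\rho=1+\rho$ is the golden ratio. The permanent is written $\per$, and $K(x,y)=e^{-(x-y)^2/2}$. Positive constants $C$ and $c_0$ may change from line to line, and ``w.h.p.'' means with probability tending to one.

\section{Exactness of the Unadjusted cPCH Test}\label{sec:exact}

\subsection{Preliminaries}
We make the following assumption throughout.

\begin{assumption}\label{as:f}
The function $f:\RR^k\to\RR$ is Borel, and each set $\{f=y\}$ has Lebesgue measure zero.
\end{assumption}

This follows from Assumption~2 of \citet{LZJ} by their Lemma~4. Since $f$ is only evaluated at sorted vectors, we may take it to be symmetric and list the bottom in random order. For examples, let $p_{(1)}\le\dots\le p_{(k)}$ be the sorted values of $2\bPhi(|x_i|)$, and let $\psi(x)=-2\log\{2\bPhi(x)\}$. The Fisher, Simes and Bonferroni functions are
\[
f_{\mathrm F}(\bx)=\sum_{i=1}^k\psi(|x_i|),\qquad f_{\mathrm S}(\bx)=\max_i\frac{i}{kp_{(i)}},\qquad f_{\mathrm B}(\bx)=\frac1{kp_{(1)}} .
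\]
In this section $\btheta$ has exactly $s$ nonzero entries $\theta_1,\dots,\theta_s$, and $\mu=\min_{j\le s}|\theta_j|$.

\subsection{Intuition}
This subsection is heuristic and is not used in the proofs. Once $\mu$ exceeds $\ell_s+\ell_k$, the threshold for exact support recovery \citep{BNST}, the top consists of the signals. The plug-in model need not recognize this, because it can explain the data by a chain of reassignments. A null produces one top value, the estimated signal at that value produces another, and so on, until the last signal falls into the bottom. Each chain is unlikely, but there are many of them.

The total odds of such chains are roughly $k\,h(0)h(\tau)$, where $\tau=\min_j|t_j|$ and $h$ solves the scaling equation $h(y)=\sum_jK(y,t_j)/h(t_j)$. If all signals equal $\mu$, the guess $h(y)\approx\sqrt s\,e^{-\gamma(y-\mu)^2/2}$ leads to $\gamma^2-3\gamma+1=0$, that is, $\gamma=\kappa$. Since $\tau\approx\mu-\ell_s$, the odds are about $ks^{\rho}e^{-\kappa\mu^2/2}$. This suggests the first line of the next definition.

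\subsection{Formal Statements}

\begin{definition}[Exactness threshold]
\[
\mu_*=\begin{cases}\big(\ell_s^2/\rho+\ell_k^2/\rho^2\big)^{1/2}&\text{if }\ell_k\le\rho\,\ell_s,\\[2pt] \ell_s+\ell_k&\text{if }\ell_k>\rho\,\ell_s.\end{cases}
\]
\end{definition}

By the Cauchy--Schwarz inequality and $\rho+\rho^2=1$, we have $\mu_*\ge\ell_s+\ell_k$, strictly when $\ell_k<\rho\ell_s$. For $r=m$, $\mu_*^2=(1+\sqrt5)\log(m-1)$.

\begin{theorem}[Finite-sample agreement with the oracle]\label{thm:main}
The following hold for all $2\le r\le m$ and all $f$ satisfying Assumption~\ref{as:f}.
\begin{enumerate}
\item[(a)] $\displaystyle\Delta(\btheta)\le\frac{k(s+3)}{\sqrt2}\sum_{j=1}^se^{-\theta_j^2/4}$.
\item[(b)] If $0<\epsilon\le1$ and $\mu\ge(1+\epsilon)\mu_*$, then $\Delta(\btheta)\le C_\epsilon\,e^{-\epsilon^2\mu^2/80}$, where $C_\epsilon$ depends only on $\epsilon$.
\end{enumerate}
\end{theorem}

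\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $m$, $r$ and $f$, with $f(\bx)\to\infty$ as $\|\bx\|\to\infty$. As $\mu\to\infty$,
\[
\PP_\btheta(\pc\le\alpha)=\alpha-(1+o(1))\,\frac{(1-\alpha)k}{2\sqrt2}\sum_{j=1}^se^{-\theta_j^2/4}.
\]
\item[(b)] Let $s\to\infty$ and $\theta_1=\dots=\theta_s=\mu$, where $(1+\epsilon)(\ell_s+\ell_k)\le\mu\le(1-\epsilon)\mu_*$ for a fixed $\epsilon>0$. Then $\pc\inp1$ for $f_{\mathrm S}$ and $f_{\mathrm B}$, and also for $f_{\mathrm F}$ if $k$ is bounded.
\item[(c)] Let $k\to\infty$, $\ell_s=O(\ell_k)$ and $f=f_{\mathrm B}$. There are $\theta_1=\dots=\theta_s=\ell_s+\ell_k+O(1)$ for which the level-$\alpha$ cPCH and oracle tests disagree with probability bounded away from zero.
\end{enumerate}
\end{theorem}

Part (a) covers all three examples. It shows that the Type I error approaches $\alpha$ from below, at the rate in Theorem~\ref{thm:main}(a).

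Parts (b) and (c) show that $1+\epsilon$ cannot be replaced by $1-\epsilon$ in Theorem~\ref{thm:main}(b) along \emph{any} sequence $(m,r)$ with $m\to\infty$. Indeed, pass to a subsequence on which $\ell_k/\ell_s$ converges in $[0,\infty]$. If the limit is below $\rho$, the window in (b) is nonempty for small $\epsilon$. Otherwise $\mu_*\sim\ell_s+\ell_k$ and (c) applies.

The failure in (b) also costs power. Take $r=m$ and replace the zero mean by $(\mu-\ell_s)/2$, which diverges. The test based on the largest base p-value then has power tending to one. The proof of (b) still gives $\pc\inp1$, so the cPCH test, adjusted or not, has power tending to zero.

\subsection{Other Plug-in Estimators}
\citet{LZJ} state their theorem for any estimator $\bm\vartheta\in\RR^s$ of the nonzero means whose entries diverge in magnitude. At this generality a condition on signs is needed. It holds automatically for their recommended choice $\bm\vartheta=\bt$.

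\begin{proposition}\label{prop:general}
Fix $m$ and $r$, let $\mu\to\infty$, and compute $\pc$ with mean vector $(0,\dots,0,\bm\vartheta)$. If $\min_i|\vartheta_i|\inp\infty$, and w.h.p.\ $\bm\vartheta$ and $\bt$ have the same number of positive entries, then $\Delta(\btheta)\to0$. Without the second condition this can fail: for $r=m=2$, $f(x)=x^2$ and $\vartheta=-T_{(2)}$, we have $\pc\inp1$.
\end{proposition}

\section{Beyond the Least Favorable Null Case}
For Fisher's combining function, no assumption on the signals is needed when $r$ is small relative to $m$. Let $G_k$ be the Gamma$(k,1)$ distribution function.

\begin{theorem}[The whole null space]\label{thm:fisher}
Let $f=f_{\mathrm F}$.
\begin{enumerate}
\item[(a)] For an absolute constant $C$,
\[
\sup_{\btheta\in\Theta_0^{r/m}}\ \sup_{0<\alpha<1}\big|\PP_\btheta(\pc\le\alpha)-\alpha\big|\le\frac{Cs\log m}{\sqrt m}.
\]
\item[(b)] If $s=o(m)$ and $s\log m/\sqrt m\to\infty$, then $\pc\inp1$ under $\btheta=\bm0$.
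\item[(c)] If $k$ is fixed and $m\to\infty$, there are $\btheta\in\Theta_0^{r/m}$ such that, for every $\alpha\in(0,1)$,
\[
\PP_\btheta(\pc\le\alpha)\to G_k\big(G_k^{-1}(\alpha)/\kappa\big).
\]
Consequently, $\sup_{m,r}\sup_{\btheta\in\Theta_0^{r/m}}\PP_\btheta(\pc\le\alpha)=1$.
\end{enumerate}
\end{theorem}

At $\alpha=0.05$, the limit in (c) is about $0.126$ for $r=m$ and $0.239$ for $r=m-1$. So the level adjustment cannot be omitted for all large $m$, and $a(\alpha)$ is not bounded away from zero over $(m,r)$. These statements are asymptotic and do not conflict with the computations of \citet{LZJ} for $m\le5$. We do not determine how large $m$ must be for the effects to matter in practice.

\appendix

\section{Proofs of the Main Results}

\subsection{The Conditional Law}
We begin with the mixture representation that \citet{LZJ} use for computation. Consider a mean vector $(0,\dots,0,\bm\vartheta)$ with $\bm\vartheta\in\RR^s$, and condition on the top being $\bt$. Put
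\[
\tau=\min_j|t_j|,\quad A_{ij}=K(\vartheta_i,t_j),\quad u_j=K(0,t_j),\quad q_i=\PP(|\cN(\vartheta_i,1)|<\tau),
\]
as well as $q_0=1-2\bPhi(\tau)$ and $\sigma=1-q_0^k$. Given which coordinates produced the top, the others are independent normals truncated to $(-\tau,\tau)$. Let $J$ be the number of the last $s$ coordinates that lie in the bottom, and let $\omega$ be the conditional probability that $J\ge1$. Summing over assignments, the conditional probability of $J=n$ is proportional to
\begin{equation}\label{eq:mix}
\frac{k(k-1)\cdots(k-n+1)}{q_0^n}\,M_n,\qquad M_n=\sum_{|I|=|I'|=n}\per(A_{-I,-I'})\prod_{i\in I}q_i\prod_{j\in I'}u_j .
\end{equation}
Here $A_{-I,-I'}$ omits the rows $I$ and the columns $I'$. Define
\[
Q_{ij}=\frac{\per(A_{-i,-j})}{\per A},\qquad \lambda=\frac{kM_1}{q_0M_0}=\frac k{q_0}\sum_{i,j}q_iQ_{ij}u_j .
\]
The first lemma shows that $\lambda$ controls $\omega$. All lemmas are proved in Appendix~\ref{app:lemmas}.

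\begin{lemma}\label{lem:HL}
For any positive matrix $A$ and positive vectors $q,u$, the sums in \eqref{eq:mix} satisfy $M_n/M_0\le(M_1/M_0)^n/n!$. Consequently $\lambda/(1+\lambda)\le\omega\le\lambda$.
\end{lemma}

From now on $\bm\vartheta=\bt$ unless stated otherwise. The law of $|\cN(\vartheta,1)|$ has monotone likelihood ratio in $|\vartheta|$. Hence a truncated coordinate $x$ whose mean has magnitude at least $\tau$ satisfies, for $\tau\ge1$ and $y>0$,
\begin{equation}\label{eq:edge}
\PP(|x|\le\tau-y)\le\frac{\bPhi(y)}{1/2-\bPhi(2\tau)}\le3\bPhi(y).
\end{equation}

Let $Z$ be an auxiliary circularly symmetric complex Gaussian process with $\mathsf EZ(x)\overline{Z(y)}=K(x,y)$, where $\mathsf E$ averages over $Z$ only. Wick's formula states that $\mathsf E\prod_{i\le n}U_i\overline{V_i}=\per(\mathsf EU_i\overline{V_j})_{i,j}$ for jointly circular centered complex Gaussian variables. In $L^2(\mathsf E)$, define
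\[
v_j=(\per A)^{-1/2}\prod_{i\ne j}Z(t_i),\qquad w(y)=\sum_jK(y,t_j)v_j,\qquad H(y)=\|w(y)\| .
\]
Then $\langle v_i,v_j\rangle=Q_{ij}\ge0$, and therefore
\begin{equation}\label{eq:lambda}
\lambda=\frac{k}{q_0\sqrt{2\pi}}\int_{-\tau}^{\tau}\langle w(x),w(0)\rangle\,dx .
\end{equation}
For an integer $d$, let $n_d$ be the number of $t_j$ in $[d,d+1)$.

\begin{lemma}\label{lem:minors}
For every $\bt$, all indices $i,j$, all integers $d$ and all real $y$:
\begin{enumerate}
\item[(a)] $\sum_lA_{il}Q_{il}=1$ and $Q_{ij}\le1$;
\item[(b)] $\|v_j\|^2\{1+H(t_j)^2\}\le2$;
\item[(c)] $H(y)\{H(d)+H(d+1)\}\ge e^{-1/8}\,n_d\min_{x\in[d,d+1]}K(y,x)$.
\end{enumerate}
\end{lemma}

Since $q_i\le q_0$, Lemmas~\ref{lem:HL} and~\ref{lem:minors}(a) give
\begin{equation}\label{eq:crude}
\omega\le\lambda\le ks\sum_ju_j,\qquad\text{and also}\qquad\sigma\le2k\bPhi(\tau)\le k\sum_ju_j .
\end{equation}

In the proofs for Section~\ref{sec:exact}, we evaluate all these quantities at the \emph{non-null} statistics $t_j=\theta_j+\xi_j$, where the $\xi_j$ are independent standard normals. The null statistics form an independent vector $\bT^0$ with law $P_0=\cN(\bm0,I_k)$. The event $S=\{\|\bT^0\|_\infty<\tau\}$ has probability $1-\EE\sigma$. On $S$ the top is $\bt$ and the bottom is $\bT^0$.

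\subsection{Proof of Theorem~\ref{thm:main}}
Let $R_\bt$ and $R^{\mathrm{or}}$ be the sets of bottom vectors at which the two level-$\alpha$ tests reject. Given $J=0$, the law $\Pt$ is $P_0$ conditioned on $(-\tau,\tau)^k$. So $\Pt$ is within $\omega+\sigma$ of $P_0$ in total variation, and $|P_0(R_\bt)-\alpha|\le\omega+\sigma$. Similarly $|P_0(R^{\mathrm{or}})-\alpha|\le\PP(S^c)$. Both sets are upper level sets of $f$, so they are nested. Therefore
\begin{equation}\label{eq:reduce}
\Delta(\btheta)\le\PP(S^c)+\sup_\alpha\EE|P_0(R_\bt)-P_0(R^{\mathrm{or}})|\le\EE\omega+3\EE\sigma .
\end{equation}
Part (a) follows from \eqref{eq:crude} and $\EE u_j=e^{-\theta_j^2/4}/\sqrt2$.

For part (b), fix $\gamma\in(1/3,\kappa)$ and put $\beta=\gamma/(1-\gamma)$. Write $x\lesssim y$ if $x\le e^{C\mu}y$ with $C$ depending only on $\gamma$ and $\epsilon$. For an integer $b$, let $\nu_b$ be the number of $\theta_1,\dots,\theta_s$ in $[b,b+1)$, and write $\nu(j)=\nu_{\lfloor\theta_j\rfloor}$. The next lemma is the main step.

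\begin{lemma}\label{lem:boot}
Let $\mu\ge\max(1,\ell_s)$. On an event $\mathcal G$ of probability at least $1-Ce^{-\mu^2}$,
\[
\|v_j\|\lesssim s^{1/2-\gamma}\nu(j)^{\gamma-1}e^{(1-\beta)\xi_j^2/2}\quad\text{for all }j,
\]
and, if $\tau\ge1$, also $H(x)\lesssim s^{1/2-\gamma}$ for all $|x|<\tau$.
\end{lemma}

Put $\delta=\epsilon/4$, so that $\mu-\mu_*\ge2\delta\mu$. By enlarging $C_\epsilon$ we may assume $\delta\mu\ge1$. As $\gamma\uparrow\kappa$ we have $\beta\uparrow\rho$. Choose $\gamma$ so that $\kappa-\gamma$ and $\rho-\beta$ are at most $\delta^2/4$.

Let $L=\ell_s+\delta\mu\le\mu$ and $\mathcal E=\mathcal G\cap\{\max_j|\xi_j|\le L\}$. Then $\PP(\mathcal E^c)\le Ce^{-\delta^2\mu^2/2}$. On $\mathcal E$ we have $\ell_k+\delta\mu\le\tau\le2\mu$, so $\sigma\le e^{-\delta^2\mu^2/2}$. By \eqref{eq:lambda} and Lemma~\ref{lem:boot}, on $\mathcal E$,
\begin{equation}\label{eq:lambda2}
\lambda\lesssim ks^{1/2-\gamma}\sum_ju_j\|v_j\|\lesssim ks^{1-2\gamma}\sum_j\nu(j)^{\gamma-1}u_je^{(1-\beta)\xi_j^2/2}.
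\end{equation}
The threshold enters through the identity
\[
\min_{0\le z\le\ell_s}\{(\mu_*-z)^2+\rho z^2\}=\ell_k^2+\rho\,\ell_s^2 ,
\]
in which the minimizer is $\rho\mu_*$ if $\ell_k\le\rho\ell_s$, and $\ell_s$ otherwise. For $0\le z\le L$ and $z'=\min(z,\ell_s)$, we have $|\theta_j|-z\ge(\mu_*-z')+\delta|\theta_j|$, and both terms are nonnegative. Hence
\[
(|\theta_j|-z)^2+\beta z^2\ge\ell_k^2+\rho\ell_s^2+\tfrac34\delta^2\theta_j^2\ge\ell_k^2+(1-\gamma)\ell_s^2+\tfrac12\delta^2\theta_j^2 .
\]
It follows that
\[
\EE\big[u_je^{(1-\beta)\xi_j^2/2};\,|\xi_j|\le L\big]=\int_{-L}^L\frac{e^{-\{(\theta_j+z)^2+\beta z^2\}/2}}{\sqrt{2\pi}}\,dz\le\mu\,k^{-1}s^{\gamma-1}e^{-\delta^2\theta_j^2/4}.
\]
Substituting in \eqref{eq:lambda2} and using $\nu(j)\le s$ gives
\[
\EE[\lambda;\mathcal E]\lesssim\sum_j\nu(j)^{-1}e^{-\delta^2\theta_j^2/4}\lesssim e^{-\delta^2\mu^2/4},
\]
because the weights $\nu(j)^{-1}$ sum to one within each occupied unit interval. Since $\delta^2/4=\epsilon^2/64$, part (b) follows from \eqref{eq:reduce} and $\omega\le\min(1,\lambda)$. \qed

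\subsection{Proof of Theorem~\ref{thm:sharp}}
\emph{Part (a).} Put $\alpha_0=\Pt(R_\bt\mid J=0)$ and $\alpha_1=\Pt(R_\bt\mid J\ge1)$. Then $\alpha=\alpha_0+\omega(\alpha_1-\alpha_0)$ and $\PP(\pc\le\alpha,\,S\mid\bt)=(1-\sigma)\alpha_0$. Thus
\[
\alpha-\PP_\btheta(\pc\le\alpha)=\sum_j\EE[u_jW_j]+O(\EE\sigma),\qquad W_j=\frac{\omega}{\lambda}(\alpha_1-\alpha_0)\,k\sum_i\frac{q_i}{q_0}Q_{ij},
\]
with $|W_j|\le ks$. We also have $\EE\sigma\le k\sum_j\EE[u_jW_j']$, where $W_j'=2\bPhi(|t_j|)e^{t_j^2/2}\le1$. Indices with $|\theta_j|>3\mu/2$ contribute $o(e^{-\mu^2/4})$ to both sums.

For any other $j$, tilt the law of $\bt$ by $u_j/\EE u_j$. This makes $t_j\sim\cN(\theta_j/2,1/2)$ and leaves the other coordinates unchanged. In probability under the tilted law, $\tau=|t_j|\to\infty$ and $|t_i|-\tau\to\infty$ for $i\ne j$. Hence $W_j'\to0$, $q_0\to1$, $q_j\to1/2$, and $q_i,A_{ij}\to0$ for $i\ne j$. Lemma~\ref{lem:minors}(a) gives $Q_{jj}\to1$. By \eqref{eq:crude}, $\lambda\to0$ and $\sigma\to0$, so $\omega/\lambda\to1$ and $\alpha_0\to\alpha$.

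Since $\Pt\to P_0$ in total variation, the rejection threshold stays bounded. Then \eqref{eq:edge} and the growth of $f$ give $\alpha_1\to1$. So $W_j\to(1-\alpha)k/2$, and bounded convergence proves (a).

\emph{Part (b).} For equal signals we can evaluate $Q$ asymptotically. Let
\[
h_0(y)=\rho^{1/4}\sqrt s\,e^{-\kappa(y-\mu)^2/2},\qquad\mathcal W=[\mu-1.01\ell_s,\ \mu+1.01\ell_s].
\]

\begin{lemma}\label{lem:equal}
Let $s\to\infty$. Suppose that w.h.p.\ $\bt$ lies in $\mathcal W^s$ and differs in at most a fixed number of entries from an i.i.d.\ $\cN(\mu,1)$ sample.
\begin{enumerate}
\item[(a)] $\max_{i,j}|h_0(t_i)h_0(t_j)Q_{ij}-1|\inp0$.
\item[(b)] Suppose also that $k$ is fixed and that $[-\tau,\tau]\subset\mathcal W$ w.h.p. Then $\Pt$ is within $o_p(1)$, in total variation, of the law on $(-\tau,\tau)^k$ with density proportional to $\prod_ih_0(x_i)$.
\end{enumerate}
\end{lemma}

The assumption on $\mu$ forces $\ell_k<\rho\ell_s$, so $\rho\mu\le(1-\epsilon)\ell_s$. Also $\tau=\mu-\ell_s+o_p(1)$, so $\tau-\ell_k\inp\infty$ and $S$ holds w.h.p. By Lemma~\ref{lem:equal}(a), w.h.p.,
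\[
\lambda\ge\frac k2\sum_i\frac{q_i}{h_0(t_i)}\sum_j\frac{u_j}{h_0(t_j)} .
\]
For $y\in\{\ell_s,\mu\}$, consider the $t_j$ within distance one of $\mu-\rho y$. Their number is binomial with mean $s^{1+o(1)}e^{-\kappa y^2/2}\to\infty$. Each has $1/h_0(t_j)=s^{-1/2+o(1)}e^{\kappa^2y^2/2}$. When $y=\ell_s$, each has $q_j=s^{o(1)}e^{-\kappa^2y^2/2}$, and when $y=\mu$ the same formula holds for $u_j$. Keeping only these terms, w.h.p.,
\[
\lambda\ge ks^{1-o(1)}e^{-\kappa(\ell_s^2+\mu^2)/2}=s^{-o(1)}e^{\kappa(\mu_*^2-\mu^2)/2}\to\infty .
\]
Lemma~\ref{lem:HL} gives $\omega\inp1$. By \eqref{eq:edge}, the largest magnitude under $\Pt$ is then $\tau-O_p(1)$. Since $\tau-\ell_k\inp\infty$, each of $f_{\mathrm B}$, $f_{\mathrm S}$ and $f_{\mathrm F}$ diverges under $\Pt$. The observed values $f_{\mathrm B}(\bT^0)\le f_{\mathrm S}(\bT^0)$ are tight because $1/f_{\mathrm S}(\bT^0)$ is uniform, and $f_{\mathrm F}(\bT^0)$ is tight for bounded $k$. Thus $\pc\inp1$.

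For the remark on power, $k=1$ and the remaining statistic is $\tau/2+O_p(1)$. It is w.h.p.\ the bottom, and it lies far below $\tau$, so again $\pc\inp1$.

\emph{Part (c).} Define $z(x)$ by $2k\bPhi(z(x))=x$. For fixed $x$ and $x'$, we have $z(x)=\ell_k+o(1)$ and $z(x)-z(x')=O(1/\ell_k)$. Let $x_\alpha=-\log(1-\alpha)$. By continuity we can choose $x_\alpha<x_1<x_2$ with
\[
1-e^{-x_2}-\tfrac12x_2e^{-x_2}<\alpha .
\]
Choose also $0<x_0<x_1-x_\alpha$. Let $\Phi(y_s)^s=1/2$, and take all signals equal to $\mu=z(x_2)+y_s=\ell_k+\ell_s+O(1)$.

We have $\PP(\tau>z)=\{\Phi(\mu-z)+\bPhi(\mu+z)\}^s$ and $\bPhi(y_s+2z)\le\bPhi(y_s)e^{-2z^2}$, with $\bPhi(y_s)\le1/s$. So $\PP(\tau>z(x_2))\to1/2$. Since $y_s=O(\ell_k)$, a shift of $O(1/\ell_k)$ changes $\bPhi(y_s)$ by a bounded factor. So $\PP(\tau>z(x_0))\ge c_0$.

The event $|T_{(k)}|>z(x_2)$ requires that either two nulls, or one null and all signals, exceed $z(x_2)$ in magnitude. By the Poisson limit, its probability is at most $1-e^{-x_2}-x_2e^{-x_2}/2+o(1)<\alpha$. So the oracle rejects on this event. In particular it rejects on
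\[
\{\tau>z(x_0)\}\cap\{z(x_2)<\|\bT^0\|_\infty<z(x_1)\},
\]
whose probability is bounded away from zero. In every component of $\Pt$, the magnitudes are independent and stochastically at least as large as those of truncated nulls. On the same event, therefore,
\[
\pc\ge1-\Big(\frac{1-x_1/k}{1-x_0/k}\Big)^k\to1-e^{-(x_1-x_0)}>\alpha ,
\]
and the cPCH test does not reject. \qed

\subsection{Proof of Proposition~\ref{prop:general}}
Divide $M_0$ and $M_1$ by $\prod_ie^{-(\vartheta_i^2+t_i^2)/2}$. Then $M_0$ becomes the sum of $\exp(\sum_i\vartheta_iy_i)$ over rearrangements $\bm y$ of $\bt$. Likewise $M_1$ becomes the integral against $\phi(x)\,dx$, over $(-\tau,\tau)$, of the same sum with one entry $t_j$ replaced by $x$, summed over $j$.

Take one term of the latter sum, with $\vartheta_i$ assigned to $x$ and $t_j$ unused. If $\vartheta_i$ and $t_j$ have the same sign, reassign $\vartheta_i$ to $t_j$. Otherwise, by the sign condition, some $\vartheta_l$ with the sign of $t_j$ is assigned to some $t_{j'}$ with the sign of $\vartheta_i$. In that case reassign $\vartheta_l$ to $t_j$ and $\vartheta_i$ to $t_{j'}$. Either move gives a term of $M_0$ and raises the exponent by at least $|\vartheta_i|(\tau-|x|)$. The number of terms is bounded, so w.h.p.
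\[
\lambda\le C\int_{-\tau}^\tau\phi(x)e^{-(\tau-|x|)}\,dx\inp0 .
\]
Both p-values are then within $o_p(1)$ of the uniform variable $P_0(f\ge y)|_{y=f(\bT^0)}$, so $\Delta(\btheta)\to0$.

In the counterexample, $\lambda=(q_1/q_0)e^{3\tau^2/2}\inp\infty$. Lemma~\ref{lem:HL} and \eqref{eq:edge} give $\pc\inp1$. \qed

\subsection{Proof of Theorem~\ref{thm:fisher}}
Here $\bt$ denotes the observed top. For a null coordinate truncated at $\tau\ge1$, the variable $\psi(|x|)$ is $\chi^2_2$ conditioned to lie below $\psi(\tau)$. Uniformly in $\tau\ge1$, its variance is bounded below and its third moment is bounded above.

\emph{Part (a).} We may assume that $m$ is large and $s\le\sqrt m$, since otherwise the bound is trivial. Fix $k$ zero coordinates of $\btheta$. The error is at most the expected Kolmogorov distance between the true and plug-in conditional laws of $f(\bX)$ given $\bt$. We split this expectation according to $\tau$.

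The event $\tau<1$ requires that fewer than $s$ of these $k$ statistics exceed one in magnitude. By Chebyshev's inequality it has probability $O(1/m)$.

If $\tau>\sqrt{8\log m}$, the two laws coincide given $J=0$. The plug-in probability of $J\ge1$ is at most $ks^2m^{-4}\le1/m$ by \eqref{eq:crude}. The true probability that $J\ge1$ and $\tau>\sqrt{8\log m}$ is at most $km^{-4}$, because one of the $k$ nulls must then be in the top.

In the remaining case $\psi(\tau)\le C\log m$. In every mixture component of either law, $f$ is a sum of $k-s$ independent truncated null terms plus a remainder in $[0,s\psi(\tau)]$. The Kolmogorov distance is thus at most the largest probability that this sum falls in an interval of length $s\psi(\tau)$. By the Berry--Esseen theorem, that is at most $Cs\log m/\sqrt m$.

\emph{Part (b).} The base p-values are uniform and $s\to\infty$. So $2m\bPhi(\tau)/s\inp1$ and $\tau^2/\log(m/s)\inp2$. In particular $\tau\inp\infty$ and $s\tau^2/\sqrt m\inp\infty$. Call $j$ \emph{typical} if $2\bPhi(|t_j|)\ge s/(5m)$. W.h.p.\ at least $3s/4$ indices are typical. They satisfy $|t_j|-\tau=O(1/\tau)$, hence $q_j\ge1/3$, and $u_j\ge\tau s/(5m)$ by Mills' inequality.

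Expand $M_n$ as a sum over matchings with $s-n$ edges. For $n\le s/4$, each matching has at least $s/4$ edges with both ends typical. Deleting such an edge $(i,j)$ multiplies the weight by $q_iu_j/A_{ij}\ge\tau s/(15m)$. Each smaller matching arises in at most $(n+1)^2$ ways. By \eqref{eq:mix},
\[
\frac{\Pt(J=n+1)}{\Pt(J=n)}\ge\frac{(k-n)\tau s^2}{60m(n+1)^2}\ge c_0\tau\qquad(n\le s/4).
\]
Hence $\Pt(J>s/4)\inp1$.

Let $\bar\psi\le2$ be the mean of a truncated null term. By \eqref{eq:edge} and $\psi(x)\ge x^2$, in each component with $J>s/4$ the statistic has mean at least $k\bar\psi+c_0s\tau^2$ and variance at most $C(m+s\tau^4)$. Given $\bt$, the observed statistic has mean $k\bar\psi$ and variance at most $Cm$. Chebyshev's inequality gives $\pc\inp1$.

\emph{Part (c).} Take all $s$ signals equal to the solution $\mu$ of $s\bPhi(\mu-\mu^{-1/2})=1$, so that $\mu\sim\ell_s$. The $k+1$ smallest non-null statistics are $\mu^{-1/2}+O_p(1/\mu)$. W.h.p.\ they are positive and smaller than all null magnitudes. Then the first $k$ form the bottom and the next equals $\tau$. In particular $\tau\inp0$ and $\mu\tau\inp\infty$.

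Given the $(k+1)$th smallest non-null statistic, the smaller ones are independent $\cN(\mu,1)$ variables truncated at that value. So the observed gaps $\mu(\tau-x_i)$ converge in law to independent exponentials of rate one.

The top is w.h.p.\ the non-null sample with $k$ entries replaced by the nulls, so Lemma~\ref{lem:equal}(b) applies. Since $h_0(x)\propto e^{\kappa\mu x-\kappa x^2/2}$, the gaps under $\Pt$ converge in law, in probability, to independent exponentials of rate $\kappa$.

The function $\psi$ is continuously differentiable with $\psi'(0)>0$. Under either law, therefore,
\[
\mu\{k\psi(\tau)-f(\bx)\}/\psi'(0)=\sum_i\mu(\tau-x_i)+o_p(1).
\]
So $\pc$ converges in law to $G_k(\kappa\Gamma)$ with $\Gamma\sim G_k$, which gives the stated limit. As $k\to\infty$, $G_k^{-1}(\alpha)/k\to1$. Since $1/\kappa>1$, the limit then tends to one. \qed

\section{Lemmas for Proving the Main Results}\label{app:lemmas}

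\subsection{Proof of Lemma~\ref{lem:HL}}
The theorem of \citet{HL} states that, in a finite graph with nonnegative edge weights, the polynomial whose $n$th coefficient is the total weight of the $n$-edge matchings has only real negative zeros. Apply it to the complete bipartite graph with weights $A_{ij}/(q_iu_j)$. Its coefficient of degree $s-n$ is $M_n/\prod_iq_iu_i$. Reversing the polynomial gives $\sum_nM_nx^n=M_0\prod_l(1+b_lx)$ with all $b_l>0$. Hence $M_n/M_0\le(\sum_lb_l)^n/n!$, which is the first claim. By \eqref{eq:mix}, it follows that $1+\lambda\le1/(1-\omega)\le e^\lambda$, which gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:minors}}
(a) The identity is the expansion of $\per A$ along row $i$. Since $A_{ii}=1$, it gives $Q_{ii}\le1$, and then $Q_{ij}\le\|v_i\|\|v_j\|\le1$.

(b) Let $M_n'$ be the sums in \eqref{eq:mix} for the matrix $A_{-j,-j}$, with both vectors equal to $(A_{ij})_{i\ne j}$. Let $A^+$ be the kernel matrix of $(t_1,\dots,t_s,t_j)$. Counting how many copies of row $j$ are matched to columns other than the copies of column $j$, we get
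\[
\per A=M_0'+M_1',\qquad\per A^+=2M_0'+4M_1'+4M_2' .
\]
Lemma~\ref{lem:HL} gives $2M_0'M_2'\le(M_1')^2$, so $M_0'\per A^+\le2(\per A)^2$. Expanding along the last row and column gives $\per A^+=\{1+H(t_j)^2\}\per A$. Finally $\|v_j\|^2=M_0'/\per A$.

(c) If $t_j\in[d,d+1)$, then $K(t_j,x)\le e^{1/8}\{K(d,x)+K(d+1,x)\}$ for all $x$. By (a) and $Q\ge0$,
\[
1=\langle v_j,w(t_j)\rangle\le e^{1/8}\langle v_j,w(d)+w(d+1)\rangle .
\]
Let $V$ be the sum of these $v_j$. Summing over $j$ gives $n_d\le e^{1/8}\|V\|\{H(d)+H(d+1)\}$. As the entries of $Q$ are nonnegative, $H(y)\ge\|V\|\min_{x\in[d,d+1]}K(y,x)$. The two bounds give (c). \qed

\subsection{Proof of Lemma~\ref{lem:boot}}
The letters $b,c,d$ denote integers. Put $\bar n_d=\max(1,n_d)$, $H_d=\max\{1,H(d)\}$ and $g_{bd}=\nu_bK(b,d)$. Call $(b,d)$ \emph{near} if $\nu_b\ge1$ and $|d-b|\le2\mu+1$. We repeatedly use $se^{-\mu^2/2}\le1$.

\emph{Step 1: counts.} Let $n_{bd}$ be the number of $j$ with $\lfloor\theta_j\rfloor=b$ and $\lfloor t_j\rfloor=d$. For near pairs, $g_{bd}\lesssim\EE n_{bd}\lesssim g_{bd}$. Let $\mathcal G$ be the event that all $|\xi_j|\le2\mu$ and that
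\[
\tfrac12\EE n_{bd}-2\mu^2\le n_{bd}\le2\EE n_{bd}+2\mu^2\quad\text{for all near pairs.}
\]
By Chernoff's bound, each of these inequalities fails with probability at most $e^{-2\mu^2}$. There are at most $s(4\mu+3)$ near pairs, so $\PP(\mathcal G^c)\le Ce^{-\mu^2}$. On $\mathcal G$, all other pairs have $n_{bd}=0$ and $g_{bd}\le1$. Therefore, on $\mathcal G$,
\begin{equation}\label{eq:counts}
g_{bd}\lesssim\bar n_d\ \text{ for all }b,d,\qquad n_d\lesssim1+\max_{b:\,(b,d)\text{ near}}g_{bd}.
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: an approximate scaling equation.} The terms of $w(y)$ with $|t_j-y|>\mu$ have total norm at most one. The other coefficients change by a factor of at most $e^{\mu+1/2}$ when $y$ moves by at most one. Since $Q\ge0$ entrywise,
\begin{equation}\label{eq:regular}
1+H(y)\lesssim1+H(y')\qquad\text{if }|y-y'|\le1 .
\end{equation}
Lemma~\ref{lem:minors}(b) now gives $\|v_j\|\lesssim1/H_{\lfloor t_j\rfloor}$. By the triangle inequality and \eqref{eq:counts},
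\begin{equation}\label{eq:upper}
H_c\lesssim1+\max_{(b,d)\text{ near}}K(c,d)\,g_{bd}/H_d .
\end{equation}
Lemma~\ref{lem:minors}(c) and \eqref{eq:regular} give
\begin{equation}\label{eq:lower}
H_cH_d\gtrsim\bar n_dK(c,d)\qquad\text{for all }c,d .
\end{equation}
Here the cases $n_d=0$ and $|c-d|>\mu$ are trivial, since the right side is at most one.

\emph{Step 3: a self-improving bound.} Let $D=\sup_cH_c/\bar n_c^{\gamma}$. Then $1\le D\le s$. Fix a near pair $(b,d)$ and put $z=d-b$. By \eqref{eq:lower} and \eqref{eq:counts}, $H_d\gtrsim g_{bd}^{1/2}$, so
\[
g_{bd}/H_d\lesssim\nu_b^{1/2}e^{-z^2/4}.
\]
The same two inequalities give $H_d\gtrsim D^{-1}g_{bd'}^{1-\gamma}K(d,d')$ for every integer $d'$. Taking $d'$ nearest to $b+z/(2-\gamma)$ yields
\[
g_{bd}/H_d\lesssim D\,\nu_b^{\gamma}\,e^{-z^2/\{2(2-\gamma)\}}.
\]
The condition $1/3<\gamma<\kappa$ gives $1/2<\beta<1/(2-\gamma)$. So $\beta=\eta/2+(1-\eta)/(2-\gamma)$ for some $\eta\in(0,1)$. The geometric mean of the last two displays, with weights $\eta$ and $1-\eta$, gives
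\begin{equation}\label{eq:interp}
g_{bd}/H_d\lesssim F\,\nu_b^\gamma e^{-\beta z^2/2},\qquad F=D^{1-\eta}s^{\eta(1/2-\gamma)}\ge1 .
\end{equation}
Since $\beta/(1+\beta)=\gamma$, we have $\beta(d-b)^2+(c-d)^2\ge\gamma(c-b)^2$. Substituting \eqref{eq:interp} in \eqref{eq:upper} therefore gives
\[
H_c\lesssim1+F\max_bg_{bc}^\gamma\lesssim F\,\bar n_c^\gamma .
\]
Thus $D\lesssim D^{1-\eta}s^{\eta(1/2-\gamma)}$. It follows that $D\lesssim s^{1/2-\gamma}$ and $F\lesssim s^{1/2-\gamma}$.

\emph{Step 4: conclusion.} Apply \eqref{eq:interp} with $b=\lfloor\theta_j\rfloor$ and $d=\lfloor t_j\rfloor$, so that $|z-\xi_j|\le1$. Dividing by $g_{bd}$ gives the bound on $\|v_j\|$. If $\tau\ge1$, every $x\in(-\tau,\tau)$ is within distance two of an integer $c$ with $[c,c+1)\subset(-\tau,\tau)$. Then $n_c=0$, so $H_c\le D$, and \eqref{eq:regular} gives the bound on $H(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:equal}}
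\emph{Step 1: scaling.} The function $\frac12\bm a^\top A\bm a-\sum_j\log a_j$ attains its minimum on $(0,\infty)^s$, and there $a_i(A\bm a)_i=1$. Thus $h=\sum_ja_jK(\cdot,t_j)$ satisfies $h=\sum_jK(\cdot,t_j)/h(t_j)$. The matrix
\[
B_{ij}=\frac{A_{ij}}{h(t_i)h(t_j)}
\]
is doubly stochastic and positive semidefinite.

For independent $T,T'\sim\cN(\mu,1)$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
s\,\EE\frac{K(y,T)}{h_0(T)}=h_0(y),\qquad s\,\EE\frac1{h_0(T)^2}=\frac1{\rho^2},\qquad s^2\,\EE\frac{K(T,T')^2}{h_0(T)^2h_0(T')^2}=\frac1\rho .
\end{equation}
The second identity uses $1-2\kappa=\rho^3$. In the third, the quadratic form has eigenvalues $\sqrt5\pm2$, whose product is one. Also $h_0\ge s^{0.1}$ on $\mathcal W$ for large $s$, because $1/2-1.01^2\kappa>0.11$.

We compare $h$ and $h_0$ in the reproducing kernel Hilbert space of $K$, a view of symmetric scaling also used by \citet{Feydy}. Its norm $\|\cdot\|_K$ dominates the supremum norm. Let $g=\sum_jK(\cdot,t_j)/h_0(t_j)$. For the i.i.d.\ sample, the first two identities in \eqref{eq:gauss} give $\EE\|g-h_0\|_K^2\le\rho^{-2}$. That sample lies in $\mathcal W$ w.h.p., so the altered entries change $g$ by $o_p(1)$. Moreover,
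\[
\langle h-g,h-h_0\rangle_K=\sum_j\Big\{\frac1{h(t_j)}-\frac1{h_0(t_j)}\Big\}\{h(t_j)-h_0(t_j)\}\le0 .
\]
Hence $\|h-h_0\|_K\le\|g-h_0\|_K=O_p(1)$, and $\sup_{\mathcal W}|h/h_0-1|\inp0$.

The laws of large numbers for means and U-statistics now give $\tr B\inp\rho^{-2}<3$ and $\tr B^2\inp\rho^{-1}<1.64$. The altered entries, and the diagonal terms of $\tr B^2$, contribute only $O_p(s^{-0.2})$. So w.h.p.\ the eigenvalues of $B$, apart from a single eigenvalue one, are at most $0.8$ and sum to at most $2$. We fix $\bt$ with this property and with $h\ge s^{0.1}/2$ on $\mathcal W$.

\emph{Step 2: moment bounds.} Put $Y_j=Z(t_j)/h(t_j)$ and $\zeta=s^{-1}\sum_jY_j$. Then $\mathsf E|\zeta|^2=1/s$ and $\mathsf EZ(y)\bar\zeta=h(y)/s$. So the process $Z^\perp(y)=Z(y)-h(y)\zeta$ is independent of $\zeta$ and has variance at most one.

We have $\sum_j|Y_j|^2=s|\zeta|^2+N$, where $s|\zeta|^2$ is standard exponential and $N=\sum_j|Y_j-\zeta|^2$ is a function of $Z^\perp$. The variable $N$ is a sum of independent standard exponentials weighted by the remaining eigenvalues of $B$. Hence $\mathsf Ee^{1.1N}\le C$.

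Let $V\ge0$ be a function of $Z^\perp$, let $l\ge0$ be a fixed integer, let $|I|\le2$, and put $n=s-|I|$. We use the inequality of arithmetic and geometric means, then $\int_0^\infty(x+N)^{n+l}e^{-x}dx\le(n+l)!\,e^N$, and then H\"older's inequality:
\begin{equation}\label{eq:momup}
\mathsf E\Big[V|\zeta|^{2l}\prod_{j\notin I}|Y_j|^2\Big]\le\frac{(n+l)!}{s^ln^n}\,\mathsf E[Ve^N]\le C\,(\mathsf EV^{11})^{1/11}\,\frac{s!}{s^s}.
\end{equation}
In the other direction, Wick's formula shows that $\mathsf E[\zeta^l\bar\zeta^{\,s+l}\prod_jY_j]$ and $\mathsf E|\zeta|^{2(s+l)}$ both equal $(s+l)!/s^{s+l}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:momlow}
\mathsf E\Big[|\zeta|^{2l}\prod_j|Y_j|^2\Big]\ge\frac{(s+l)!}{s^{s+l}}\ge\frac{s!}{s^s}.
\end{equation}
In particular $s!/s^s\le\per B\le Cs!/s^s$.

\emph{Step 3: part (a).} Let $\hat v_i=h(t_i)v_i=(\per B)^{-1/2}\prod_{j\ne i}Y_j$. By \eqref{eq:momup} with $V=1$, $\|\hat v_i\|\le C$. The difference $Y_i-Y_j=Z^\perp(t_i)/h(t_i)-Z^\perp(t_j)/h(t_j)$ is Gaussian with variance $O(s^{-0.2})$. Taking $V=|Y_i-Y_j|^2$ and $I=\{i,j\}$ gives $\|\hat v_i-\hat v_j\|\le Cs^{-0.1}$.

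So the numbers $\langle\hat v_i,\hat v_j\rangle=h(t_i)h(t_j)Q_{ij}$ are all within $O(s^{-0.1})$ of one another. By Lemma~\ref{lem:minors}(a), their weighted average $\sum_jB_{ij}\langle\hat v_i,\hat v_j\rangle$ equals one. Together with Step~1, this proves (a).

\emph{Step 4: part (b).} The density of $\Pt$ on $(-\tau,\tau)^k$ is proportional to the permanent of the kernel matrix with rows $(0,\dots,0,\bt)$ and columns $(\bx,\bt)$. Let $\mathsf E_*$ denote expectation after reweighting by $\prod_j|Y_j|^2/\per B$. By Wick's formula, the density is proportional to
\[
\prod_{i=1}^kh(x_i)\cdot\mathsf E_*\bigg[\Big(\zeta+\frac{Z^\perp(0)}{h(0)}\Big)^k\prod_{i=1}^k\overline{\Big(\zeta+\frac{Z^\perp(x_i)}{h(x_i)}\Big)}\bigg].
\]
By \eqref{eq:momup} and \eqref{eq:momlow}, $c_0\le\mathsf E_*|\zeta|^{2k}\le C$ and $\mathsf E_*|Z^\perp(y)|^{2k}\le C$ for all $y$. By H\"older's inequality, the expectation in the display equals $\mathsf E_*|\zeta|^{2k}+O(s^{-0.1})$, uniformly in $\bx$. Since $h/h_0\to1$ uniformly on $\mathcal W$ in probability, (b) follows. \qed

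\end{document}
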